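# The Cost of Nonlinearity under the Fast Cube Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Davezies, Hollard and Vergara Merino study treatment effect estimation under the cube method when outcome regressions are linear in $q$ balancing variables. They conjecture that linearity is unnecessary. We disprove this for the fast implementation of the method, with i.i.d. units and treatment probability $1/2$. For every large $q$, we construct a distribution under which the asymptotic variance is of order $q$ times that of complete randomization, when the algorithm moves along the first available direction. This order is optimal, since the asymptotic ratio never exceeds $q+1$. If the distribution may depend on the sample size, the same order is reached in sufficiently large samples under every rule that selects directions without looking ahead.

## 1 Introduction

A researcher who balances covariates hopes to gain precision when they predict outcomes linearly, and to lose little otherwise. The cube method of Deville and Tillé (2004) balances $q$ variables almost exactly. Davezies, Hollard and Vergara Merino (2024, hereafter DHV) bring it to randomized experiments. Under linearity and a Poisson approximation conjecture, they show that the design variance is asymptotically a residual variance, and they derive confidence intervals. They close by conjecturing that linearity can be removed.

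We determine how far it can be relaxed for the fast algorithm of Chauvet and Tillé (2006), which works on $q+1$ units at a time and underlies the software used by DHV. Treatment probabilities equal $1/2$ throughout. Let $\delta$ be the share of the residual variance that is a nonlinear function of the covariates. The residual formula then understates the asymptotic variance by a factor of at most $1+q\delta$.

Our main result shows that this bound has the right order for large $q$. When the algorithm takes the first available direction, a fixed distribution gives a factor of at least $1-\delta+cq\delta$, where $c>0$ is absolute. For $\delta=1$, the design is worse than complete randomization by a factor of order $q$, and the DHV interval has limiting coverage $O(q^{-1/2})$. The units are i.i.d., so shuffling them does not help.

Our work relates to three lines of research. The first concerns the variance of balanced sampling. Deville and Tillé (2005) propose residual approximations, and Chauvet (2012) explains that they are unreliable for ordered designs of low entropy. With only the sample size constraint, the fast algorithm is pivotal sampling, which is never worse than sampling with replacement (Chauvet and Ruiz-Gazen, 2017). For general $q$, the closest result is that of Chauvet (2014), whose martingale argument bounds the variance for bounded outcomes with a factor $(q+1)^2$. Our upper bound is a small refinement of his argument. Our contribution is the lower bound: we know of no earlier one that grows with $q$ for randomly ordered units.

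The second is the trade-off between balance and robustness, which goes back to Efron (1971). The Gram–Schmidt walk of Harshaw et al. (2024) has a parameter that bounds its variance inflation in every dimension. Zhang (2026) discusses variance inflation under covariate-adaptive biased coins and gives a procedure that avoids it. We show that the fast cube method admits no dimension-free guarantee.

The third concerns the limits of design with many covariates. Cytrynbaum (2026) shows that dimensionality obstructs any design from attaining the classical efficiency bound. We ask instead how far one design can fall behind complete randomization.

Section 2 gives the framework and Section 3 the algorithm. Section 4 states the results, Section 5 builds the main example, and Section 6 discusses limitations. Proofs are in the appendices.

## 2 Setup

### 2.1 Data Generating Process and Assignment Design

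Unit $i$ has potential outcomes $Y_i(0),Y_i(1)$, covariates $X_i\in\mathbb R^{q-1}$ and treatment $D_i\in\{0,1\}$. The balancing variables are $Z_i=(1,X_i')'$.

**Assumption 1.** The vectors $(Y_i(0),Y_i(1),X_i)$ are i.i.d. with finite second moments. Given the covariates, assignments are independent of potential outcomes, and each unit is treated with probability $1/2$.

### 2.2 Parameters and Estimators

Let $\theta_0$ be the sample average treatment effect and $\widehat\theta$ the Horvitz–Thompson estimator. With $A_i=Y_i(0)+Y_i(1)$,
$$\widehat\theta-\theta_0=\frac1n\sum_{i=1}^nA_i(2D_i-1).$$
Write $\mathrm{MSE}_n=n\mathbb E(\widehat\theta-\theta_0)^2$. Under complete randomization with $n$ even, it equals $V_{CR}=\mathbb V(A)$.

Let $\varepsilon$ be the residual of the linear projection of $A$ on $Z$, assumed not to vanish. Define
$$V_0=\mathbb E\varepsilon^2\le V_{CR},\qquad r(X)=\mathbb E[\varepsilon|X],\qquad \delta=\mathbb E[r(X)^2]/V_0 .$$
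The linearity assumption of DHV implies $\delta=0$, and $V_0$ is the asymptotic variance in their Proposition 3.

## 3 The Fast Cube Method

Units are read in order. Unit $i$ has a *position* $\xi_i\in[-1,1]$, initially zero, which is twice its current treatment probability minus one. It is *pending* if it has been read and $|\xi_i|<1$.

A *relation* is a vector $u\ne0$, supported on pending units, with $\sum_iu_iZ_i=0$. Let $\lambda_+$ and $\lambda_-$ be the largest numbers for which $\xi+\lambda_+u$ and $\xi-\lambda_-u$ stay in the cube. A *move* along $u$ goes to the first point with probability $\lambda_-/(\lambda_++\lambda_-)$, and otherwise to the second. Positions are therefore martingales, and $\sum_i\xi_iZ_i=0$ is preserved.

**Definition 1 (Fast Cube Method).** Whenever $q+1$ units are pending, move along a relation among them. Otherwise, read the next unit. The *rule* selecting the relation may use the past and independent randomness. At the end, a landing phase assigns the at most $q$ pending units in any way that gives $2D_i-1$ conditional mean $\xi_i$.

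The relation is unique up to scale when the pending vectors span $\mathbb R^q$. Otherwise, a natural choice is the first dependency found by Gaussian elimination.

**Definition 2 (Sequential Rule).** Choose the relation supported on the shortest initial segment of the pending units.

Equivalently, the sequential rule moves as soon as a newly read unit creates a relation. We use this description in the proofs. Between readings, the pending vectors are then linearly independent.

## 4 Statistical Properties without Linearity

Below, $c>0$ and $q_0$ are absolute constants. All results hold for any landing phase.

### 4.1 Variance Inflation

**Proposition 1 (Upper Bound).** *Under Assumption 1, every fast cube method satisfies*
$$\limsup_n\mathrm{MSE}_n\le(1+q\delta)V_0 .$$
*If it always produces groups of equal size, then $\mathrm{MSE}_n\le(q+1)V_{CR}$.*

To approach this bound, single moves must push many units with similar residuals in the same direction. Our main result shows that a random order does not prevent this.

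**Proposition 2 (Matching Lower Bound).** *For every $q\ge q_0$ and $\delta\in(0,1]$, there is a distribution satisfying Assumption 1, with nonlinear share $\delta$ and with $X$ finitely supported in $[0,1]^{q-1}$, such that under the sequential rule*
$$\sqrt n(\widehat\theta-\theta_0)\xrightarrow{d}\mathcal N(0,V),\qquad V=\lim_n\mathrm{MSE}_n\ge(1-\delta+cq\delta)V_0 .$$
*When $\delta=1$, we also have $V\ge cqV_{CR}$.*

Thus, as $q$ grows, this algorithm guarantees an asymptotic variance of at most $(1+o(1))V_0$ exactly when $\delta=o(1/q)$. The next result shows that changing the rule does not improve the order of the worst case.

**Proposition 3 (Arbitrary Rules).** *For every $q\ge q_0$, there is $n_0(q)$ with the following property. For each even $n\ge n_0(q)$, some finitely supported distribution, depending on $n$, gives $\mathrm{MSE}_n\ge cqV_{CR}>0$ for every fast cube method.*

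These examples need very large samples. At a logarithmic cost, polynomial samples suffice.

**Proposition 4 (Polynomial Sample Sizes).** *For every $q\ge q_0$ and even $n\ge q^{12}$, some finitely supported distribution, depending on $n$, gives under the sequential rule*
$$\mathrm{MSE}_n\ge\frac{cq}{(\ln q)^2}V_{CR}>0 .$$

### 4.2 Inference

DHV use the interval $\widehat\theta\pm\Phi^{-1}(1-\alpha/2)\widehat V^{1/2}$ for the population average treatment effect. Here $n\widehat V$ comes from regressing the outcome on $Z$ in each arm. It is the sample variance of the difference in fitted values, plus four times the mean squared residual. Their Poisson approximation states that, for each $k$, the moments $\mathbb E[\prod_{j\le k}(D_{i_j}-1/2)|X_1,\dots,X_n]$ tend to zero almost surely, uniformly over distinct indices.

**Corollary 1 (Coverage).** *In the example of Proposition 2 with $\delta=1$ and fixed $\alpha$, the limiting coverage of this interval is $O(q^{-1/2})$. If the units are first shuffled uniformly, the same conclusion holds and the Poisson approximation is satisfied.*

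The failure is therefore caused by dropping linearity alone.

## 5 The Example

### 5.1 Types and Totals

Call each value of $X$ a *type*. For a type $\tau$, let $Z_\tau$ be its balancing vector, $n_\tau$ the number of its units read so far, and $w_\tau$ its *total*, the sum of their positions. A type is *occupied* if it has a pending unit, and *vacant* otherwise. Under the sequential rule, three facts are immediate.

- **(T1)** Between readings, occupied types have linearly independent vectors and one pending unit each.
- **(T2)** A type with at most one pending unit is vacant if and only if $w_\tau\in n_\tau+2\mathbb Z$.
- **(T3)** A new unit of an occupied type causes a move that changes no total. Any other move involves at most one unit per type. It changes only totals of occupied types (counting the new unit), each by at most 2, and makes one of the changed types vacant.

By (T2), a type with a noninteger total is always occupied. A type with an integer total is occupied only when its count has the right parity. A move that needs many types of the second kind must wait for a rare coincidence of parities.

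We use these waiting times to steer the algorithm. The outcome is carried by types $P_1,\dots,P_m$, where $m$ is proportional to $q$. A trigger type $T$ moves all their pending units together. A substitute $H_j$ takes the place of $P_j$ when $P_j$ is vacant, and is removed at negligible cost to $P_j$ otherwise. A last type $R$ resets the system.

### 5.2 The Distribution

Fix a small absolute constant $\gamma>0$ and set
$$N=\lfloor(q-1)/14\rfloor,\quad m=\lfloor\gamma N\rfloor,\quad K=16^m,\quad L=K(K+1),\quad h=2^{9N}.$$
The *rare* types are $T$, $R$ and the $m$ *links* $\{P_j,H_j\}$. Let $w\in\mathbb R^{2m+2}$ collect their totals. Define coordinates $(y,b,z,w_R)$ by
$$w_T=z,\qquad w_{H_j}=b_j+Ky_j,\qquad w_{P_j}=z-b_j+y_j. \tag{1}$$
Since $(K+1)y_j=w_{H_j}+w_{P_j}-z$, each of $Ly_j$, $Lb_j$ and $Lz$ is an integer linear form in $Kw$.

Choose a prime $\ell\in(3N,6N]$. For $1\le a\le3N$, let $g_a\in\{0,\dots,\ell-1\}^m$ be $(a,a^2,\dots,a^m)$ reduced modulo $\ell$. As in a Reed–Solomon code, any $m+1$ of the vectors $(1,g_a)$ are independent modulo $\ell$, hence over $\mathbb R$. Thus
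$$\#\{a: x_0+g_a'x=0\}\le m\quad\text{for every }(x_0,x)\ne0. \tag{2}$$

There are $q$ *common* types. Their covariates are zero and the standard basis vectors of $\mathbb R^{q-1}$, so their $Z_\tau$ form a basis. Attach to each a linear form $\phi_\tau(w)$, as follows.

- *Block 1* has $6N$ types, with forms $Lg_a'y+\kappa w_R/2$, for $a\le3N$ and $\kappa\in\{0,1\}$.
- *Block 2* has $8N$ types, with forms $L(g_a'b+\iota z)+\kappa w_R/2$, for $a\le2N$, $\iota\in\{1,2\}$ and $\kappa\in\{0,1\}$.
- Between 1 and 14 *spare* types remain. All but one have the zero form. The last form is chosen so that $\sum_\tau\phi_\tau(w)=-\sum_{s\text{ rare}}w_s$.

For a rare type $s$, with coordinate vector $e_s$, put
$$Z_s=-\sum_{\tau\text{ common}}\phi_\tau(e_s)Z_\tau .$$
Its first coordinate is 1, so this defines a covariate value. By (2), the $Z_s$ are linearly independent and each involves several common types. All types are therefore distinct. Balance is equivalent to
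$$w_\tau=\phi_\tau(w)\quad\text{for every common }\tau. \tag{3}$$
An invertible affine map places the covariates in $[0,1]^{q-1}$ without changing any relation. We work with the original, rational coordinates.

Type probabilities are proportional to the following *rates*: 1 for each common type, $4^m/h$ for each $H_j$, and $1/h$ for $T$, $R$ and each $P_j$. Let $f$ be the indicator of $\{P_1,\dots,P_m\}$ and $\mu=\mathbb Ef(X)$. Let $F_n$ be the value of $\sum_if(X_i)\xi_i$ after $n$ readings and their moves. Lemma B.2 shows that $\mathbb EF_n^2$ grows at least as a constant times $q\mu n$.

## 6 Discussion

Our results contradict nothing that DHV prove under linearity. They show that an extension to nonlinear outcomes must restrict the distribution or the algorithm.

The examples are worst cases. The constant $c$ is very small, and the nonlinear part of the outcome comes from rare types, so there is no conflict with favorable simulations. We do not cover implementations whose directions involve all unassigned units at once.

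Two questions remain open. One is whether large inflation can occur when the covariate density is bounded above and below uniformly in $q$. The other is whether the logarithms in Proposition 4 can be removed.

## Appendix A. Proofs of Propositions

### A.1 Proof of the Upper Bound (Proposition 1)

Count the landing phase as one step. Each step changes at most $q+1$ positions, and the expected squared increments of each position sum to 1. Condition on the covariates. For any real $a_i$, orthogonality of increments and the Cauchy–Schwarz inequality give
$$\mathbb E\Big(\sum_ia_i(2D_i-1)\Big)^2\le(q+1)\sum_ia_i^2. \tag{A.1}$$
With groups of equal size, take $a_i=A_i-\mathbb EA$ to obtain the second claim.

For the first, write $A=\beta'Z+r(X)+(\varepsilon-r(X))$ in $\sum_iA_i(2D_i-1)$. By balance, the first term contributes at most $2q\max_i|\beta'Z_i|$, which is $o(\sqrt n)$ in $L^2$. The second has mean square at most $(q+1)n\delta V_0$. Given covariates and assignments, the third is a sum of independent centered variables. It is orthogonal to the second and has mean square $n(1-\delta)V_0$. ∎

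### A.2 Proof of the Matching Lower Bound (Proposition 2)

Use the covariates of Section 5. The process restarts whenever no unit is pending. By Lemma B.2, the times between restarts have exponential tails. The martingale $F_n$ has bounded increments, so its changes between restarts are i.i.d., centered and square integrable. The regenerative central limit theorem and Wald's identity give
$$F_n/\sqrt n\xrightarrow{d}\mathcal N(0,\sigma^2),\qquad\sigma^2=\lim_n\mathbb EF_n^2/n.$$
Lemma B.2 yields $\sigma^2\ge cq\mu$. Landing changes $F_n$ by at most $2q$.

Set $Y(0)=Y(1)=(f(X)+\eta)/2$, with $\eta$ an independent centered Gaussian variable. Then $r$ is the projection residual of $f$. It is nonzero, since otherwise $F_n=0$. Choosing $\mathbb V(\eta)=(1/\delta-1)\mathbb Er^2$ gives nonlinear share $\delta$.

The sum $\sum_i\eta_i(2D_i-1)$ is Gaussian and independent of covariates and assignments. Hence $V=\mathbb V(\eta)+\sigma^2$. Both inequalities follow from $\mu\ge\mathbb V(f)\ge\mathbb Er^2$. ∎

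### A.3 Proof of the Coverage Result (Corollary 1)

Both average treatment effects are zero. By (A.1), the treated share of each type tends to $1/2$. The two regressions therefore have the same limit, and $n\widehat V\to V_0$ in probability. Coverage tends to
$$2\Phi\big(\Phi^{-1}(1-\alpha/2)\sqrt{V_0/V}\big)-1=O(q^{-1/2}).$$

Shuffling leaves the law of these statistics unchanged and makes assignments conditionally exchangeable within types. Let $\bar s_\tau$ be the mean of $2D_i-1$ in type $\tau$. For distinct units of types $\tau_1,\dots,\tau_k$, the conditional means of $\prod_j(2D_{i_j}-1)$ and $\prod_j\bar s_{\tau_j}$ differ by $O(k^2/\min_\tau n_\tau)$. By (A.1), the conditional mean of $\bar s_\tau^2$ is at most $(q+1)/n_\tau$, which tends to zero almost surely. ∎

### A.4 Proof for Arbitrary Rules (Proposition 3)

Modify the distribution of Section 5 so that each unit is *special* with probability $1/n$. A special unit has covariate $x_*$, with $\|x_*\|\le1$, whose coordinates together with 1 are linearly independent over $\mathbb Q$. Take $Y(0)=Y(1)=f(X)/2$, with $f(x_*)=0$. Then $0<V_{CR}\le\mu$.

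**First step: a special unit gets assigned.** Fix a finite sequence $\omega$ of common types that takes their counts through all $2^q$ parity vectors. Condition on the covariates, and suppose that the only special unit read so far is followed at some point by $J$ consecutive copies of $\omega$. During these copies, the rare totals and the special position vary by at most $2q$. By balance, each common total varies by at most some constant $C_q$.

In each copy, there is a reading at which every common total, as it stood at the start of the copy, is at distance at least $1/2$ from $n_\tau+2\mathbb Z$. After that reading and its move, at most $q$ units are pending. If the special unit is one of them, some common type is vacant, so its total has moved by at least $1/2$.

Sum Kolmogorov's inequality over types and copies. The special unit survives all copies with probability at most $4qC_q^2/J$. Fix $J$ to make this at most $1/2$.

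Let $\mathcal A$ be the event that the sample contains exactly one special unit and that it is assigned within the first $n/2$ readings. A fixed sequence such as $J$ copies of $\omega$ occurs after a wait that is bounded in probability. Hence $\mathbb P(\mathcal A)\ge1/(4e)-o(1)$ as $n\to\infty$, uniformly over rules and $x_*$.

**Second step: all rules then coincide.** Once the special unit is assigned, suppose that a rational vector $a$ is orthogonal to all pending vectors. Balance gives $a'(1,x_*')'\in\mathbb Q$, so $a$ is a multiple of the first coordinate vector. Some unit must therefore be pending, since otherwise every rational $a$ would qualify. That unit's intercept forces $a=0$.

The pending vectors are rational, so they form a basis. On $\mathcal A$, every reading in the second half thus creates a unique relation, and every rule acts as the sequential rule.

**Third step: continuity.** Fix the types of the first $n/2$ units, relabeling the assigned special unit as $X=0$. Position vectors with independent pending units form a compact set. Let $\Psi(\xi)$ be $\mathbb E(F_n-F_{n/2})^2$ for the sequential rule started at $\xi$, with no further special units.

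The function $\Psi$ is continuous because each transition is weakly continuous. To check this, take a convergent sequence of position vectors with the same pending set, and fix the new unit. There are three possibilities.

- It creates no relation. Then there is none in the limit either.
- All units in its relation remain pending in the limit. Then $\lambda_\pm$ have positive limits, and the move converges.
- Some unit in its relation is not pending in the limit. Then the mean squared step $\lambda_+\lambda_-\|u\|^2$ tends to zero, and the limiting state makes no move.

On $\mathcal A$, the relabeled state has $\|\sum_i\xi_iZ_i\|=\|x_*\|$. For large $n$, Lemma B.2 gives $\Psi\ge c_1m\mu n/3$ on exactly balanced states. There are finitely many lists of types. By compactness, $\Psi\ge c_1m\mu n/4$ on all states arising on $\mathcal A$, provided $x_*$ is small enough. Orthogonality of increments gives $\mathrm{MSE}_n\ge\mathbb P(\mathcal A)c_1m\mu/4$. ∎

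### A.5 Proof for Polynomial Sample Sizes (Proposition 4)

This proof uses a separate construction, with its own notation. Put $m=\lfloor q/(40\log_2q)\rfloor$. Let $k$ be the least even integer with $M=2^k\ge m^2$.

An *item* with form $\phi$ is a set of types, half with total $\phi$ and half with total $-\phi$. For $j\le m$ and $i\in\{1,2,3\}$, take the following items in the variables $t_j,y_{ji},z$. Here $h=CM^5\ln m$, with $C$ a large absolute constant.

| Item | Number of types | Form | Rate of each type |
|---|---|---|---|
| $P_j$ | 2 | $(t_j+z)/2$ | $M^{-5}$ |
| $H_{ji}$ | 2 | $t_j+y_{ji}$ | $M^{-5}$ |
| $G_{j0}$ | $3k$ | $t_j/2+\sum_iy_{ji}/M$ | 1 |
| $G_{ji}$ | $4k$ | $y_{ji}$ | 1 |
| $T$ | 2 | $z$ | $1/h$ |

These totals range over a subspace $W$ of codimension $m(15k+4)+1<q$. Add types with zero total until the codimension is $q$. Since $W$ is orthogonal to the vector of ones, it is the kernel of a matrix with $q$ rows whose first row consists of ones. Its columns are the $Z_\tau$. They are distinct because every nonzero vector of $W$ has more than two nonzero entries.

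Let types arrive as independent Poisson processes. Choose the rates of the added types so that $[0,2h]$ contains $n/2$ arrivals on average. This is possible since $n\ge q^{12}$. Let $f$ indicate the types with total $+(t_j+z)/2$, and set $Y(0)=Y(1)=f/2$. Then $nV_{CR}\le4Cm\ln m$.

Call the $G$ items *gates*, and say that a gate *rings* when all its counts have the same parity. Call the eight types of $P_j,H_{j1},H_{j2},H_{j3}$ *slow*. For each $j$, Lemma B.1 and elementary Poisson estimates show that the following hold on $[0,2h]$, except with probability $O(k^5/M)$.

1. There are fewer than $M/4$ slow arrivals. They are more than $k^3M^4$ from each other and from time zero.
2. After each slow arrival, $G_{j0}$ has all counts odd within time $k^3M^3$, and no $G_{ji}$ with $i\ge1$ rings in that period. Each such $G_{ji}$ shows both constant parity vectors within time $k^3M^4$.
3. After time $k$, no two of the four gates ring together.
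4. At some time before $h/2$, all eight slow counts are odd.

They therefore hold for every $j$ with probability $1-o(1)$. Independently, with probability $e^{-4}$, each type of $T$ arrives exactly once, and does so in $(h,2h]$. Assume all these events.

An item is *complete* if all its types are occupied. Its form can change only when it is complete. A gate with an integer form is complete only when it rings. Until $T$ is complete, $z$ is fixed and relations split over $j$.

Consider the first move that changes totals for index $j$. It involves a slow item and, by property 3, exactly one gate. For the gate $G_{j0}$, it changes $t_j$ alone. For another gate $G_{ji}$, it has $\Delta t_j=-2\Delta y_{ji}/M$. In both cases it needs all four slow items. By properties 1, 2 and 4, it occurs before $h$ and uses $G_{j0}$. All positions involved are zero, so $\Delta t_j=\pm1$. The $H_{ji}$ become vacant, while $P_j$ and $G_{j0}$ acquire half-integer totals.

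We claim that $t_j$ then stays fixed. Whenever an $H_{ji}$ becomes complete, the gate $G_{ji}$ completes before the next slow arrival. The move $\Delta y_{ji}=\pm1$ then vacates both. By property 1, the form of $G_{j0}$ stays within $1/4$ of a half-integer, so this gate remains complete and never limits that move. Inductively, at most one $H_{ji}$ and at most one $G_{ji}$ with $i\ge1$ are complete at any time. A change in $t_j$ would need $H_{ji}$ or $G_{ji}$ for each of the three values of $i$. This proves the claim.

When $T$ becomes complete, every $P_j$ is thus complete with positions $\pm1/2$. The resulting move is $\Delta z=\pm1$, which changes $\sum_if(X_i)\xi_i$ by $\pm m/2$. With probability $1-o(1)$, the interval contains at most $n$ arrivals. Orthogonality gives $n\,\mathrm{MSE}_n\ge(e^{-4}-o(1))m^2/4$. Dividing by $nV_{CR}$ finishes the proof. ∎

## Appendix B. Lemmas for the Fast Cube Method

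**Lemma B.1 (Parities).** *Let $k$ be large. Consider $1\le d\le15k$ independent rate-one Poisson counts with arbitrary initial values.*

*(i) A given parity vector is missed throughout a given interval of length $Jk$, with $J$ an integer, with probability at most $\exp(-J2^{-d-1})$.*

*(ii) A given set of $B$ parity vectors is visited in a given interval of length $t\ge1$, starting at or after time $k$, with probability at most $11dtB2^{-d}$.*

*Proof.* After a delay $s\ge k$, each parity has conditional probability $(1\pm e^{-2s})/2$. Each vector thus has conditional probability between $2^{-d-1}$ and $2^{1-d}$. Sampling every $k$ time units gives (i).

After a visit, the counts stay fixed for time $1/d$ with probability $1/e$. The expected time spent in the set, over the interval extended by $1/d$, is at most $4tB2^{-d}$. This gives (ii). ∎

For the example of Section 5, a *balanced state* is any finite list of units and positions with $\sum_i\xi_iZ_i=0$ and independent pending vectors.

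**Lemma B.2 (Variance Growth).** *There are absolute constants $\gamma,c_1>0$ such that, for $q\ge q_0$, the sequential rule satisfies*
$$\liminf_{n\to\infty}\ \inf\ \frac1n\mathbb E(F_n-F_0)^2\ge c_1m\mu,$$
*where the infimum is over balanced initial states. Moreover, the number of readings until no unit is pending has an exponential tail, uniformly over these states.*

*Proof.* Let types arrive as independent Poisson processes with the rates of Section 5, so that their order is i.i.d. Write $F(s)=\sum_jw_{P_j}(s)$. We first prove that, from any balanced state,
$$\mathbb P\Big(\sup_{s\le4h}|F(s)-F(0)|\ge m/40\Big)\ge c_0:=e^{-8}/12. \tag{B.1}$$
Throughout, $\gamma$ is small and $N$ is then taken large.

**First step: flashes and ticks.** Block 1 is *locked* if $Ly$ and $w_R/2$ are integral. Block 2 is locked if $Lb$, $Lz$ and $w_R/2$ are integral. A locked block has integer totals. Their parity vector belongs to a fixed set of at most $2^{m+2}$ words.

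A block *flashes* when the parities of its counts differ from one of these words in all but at most $4m$ coordinates. Flashes depend only on arrivals. By (2), (3), (T2) and (T3), a move that fixes $w_R$ obeys the following rule.

> **(F)** If block 1 is locked, the move can change $y$ only while block 1 flashes. If block 2 is locked, the move can change $(b,z)$ only while block 2 flashes.

The number of flashing parity vectors is at most $2^{m+2}\sum_{i\le4m}\binom{8N}{i}\le2^{N/20}$. By Lemma B.1(ii), a block of size $d$ flashes in a given interval of length $t\ge1$, after time $N$, with probability at most
$$t\,2^{N/10-d}. \tag{B.2}$$

Let $\Gamma\ge1$ be the largest $\ell_1$ norm of the coefficients of a form $\phi_\tau$. Put $\rho=(2K^2\Gamma)^{-2}/2$, so that $\rho^{-1}\le N^{O(1)}2^{O(m)}$. A *tick* occurs whenever $w$ reaches Euclidean distance at least $\rho$ from its value at the previous tick, or at time zero for the first tick. Any displacement of at least $2\rho$ forces a tick. We use two such displacements.

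- A change of at least $1/4$ in a common total forces a tick, by (3).
- Suppose that $w$ starts at $w^0$, with $Kw^0$ integral, and stays on a line $w^0+\lambda v$, with $v$ integral and $\|v\|_\infty\le K$. Then every move that changes $w$ is a tick. Indeed, each such move ends when a changing total becomes an integer. Since $2\phi_\tau$ has integer coefficients, $\lambda$ is then rational with denominator at most $2K^2\Gamma$. Distinct such rationals differ by at least $2\rho$.

**Second step: a favorable event.** With probability $1-o(1)$, uniformly over initial states, the following hold on $[0,4h]$.

- **(E1)** There are at most $8^m$ rare arrivals. They are more than $2^{8.5N}$ from each other and from time zero.
- **(E2)** For every $d$, any prescription of parities for $d$ common counts is met in every interval of length $N^42^d$.
- **(E3)** If a rare arrival occurs at $s$, block 2 does not flash in $[s,s+2^{6.5N}]$.
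- **(E4)** If block 2 flashes at $s\ge N$, block 1 does not flash in $[s,s+2^{4.5N}]$.
- **(E5)** There are at most $2^{N/10}$ ticks.

For (E1), the expected number of rare arrivals is $O(m4^m)$, and a short gap has probability $O(64^m2^{-N/2})$. For (E2), apply Lemma B.1(i) to intervals starting at multiples of $N$. The failure probability is $O(3^qh\,e^{-N^3/4})$. Given the rare arrivals and (E1), the bound (B.2) shows that (E3) fails with probability at most $8^m2^{-1.4N}$.

For (E4), use $O(2^{4.5N})$ overlapping intervals of length $2\cdot2^{4.5N}$. The two blocks have independent counts. By (B.2), both flash in a given interval with probability $O(2^{-4.8N})$.

For (E5), note that a move changing $w$ involves at most one unit per type, and that each unit has expected quadratic variation at most 1. The martingale $w$ thus has expected quadratic variation at most $8^m$ on $[0,4h]$. The expected number of ticks is at most $8^m\rho^{-2}=o(2^{N/10})$.

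We also require the following schedule.

- **(S1)** Type $R$ arrives exactly twice if its initial count is even, and exactly three times otherwise. The last arrival is at $t_0\le h$.
- **(S2)** Type $T$ arrives exactly once, at $t_1\in[2h,3h]$.
- **(S3)** At least $m/4$ of the $P_j$ arrive an odd number of times in $(t_0,t_1)$. None arrives in $I_1=[t_1,t_1+h/m^2]$.
- **(S4)** In each of $m+1$ equal parts of $I_1$, the counts of $H_1,\dots,H_m$ take all $2^m$ parity vectors.

Together, (S1) and (S2) have probability at least $e^{-8}/6$. Given them, the counts in (S3) are independently odd with probability at least $(1-e^{-2})/2>0.4$. A $P_j$ arrives in $I_1$ with probability at most $1/m$. Condition (S4) has probability $1-o(1)$ by Lemma B.1(i), after rescaling time and taking $k=m$. All nine conditions thus hold with probability at least $c_0$. We assume them in the next three steps.

Conditions (E2) and (E5) bound waiting times as follows.

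> **(W)** Let $I\subseteq[0,4h]$ be an interval and $a\in\{4,6,7,8\}$. Suppose that at each $s\in I$ we can prescribe at most $aN+14$ common parities whose occurrence at a time $s'\ge s$ in $I$ forces a tick in $(s,s']$. Then $|I|<2^{(a+1/2)N}$.

Otherwise, $I$ would contain more than $2^{N/10}$ disjoint intervals of length $N^42^{aN+14}$, each with a tick.

**Third step: the reset.** Suppose that $R$ is occupied. Its vector is a combination of $7N+1$ common vectors. Prescribe their parities so that each present total is at distance at least $1/2$ from $n_\tau+2\mathbb Z$. If $R$ is still occupied when these parities occur, one of these types is vacant by (T1). Its total has then moved by at least $1/2$. By (W), $R$ is vacant within time $2^{7.5N}$ of each of its arrivals.

Next, suppose that $R$ is vacant with an odd count, so that $w_R$ is odd. Pair the block types that differ only in $\kappa$. The two totals in a pair differ by a half-integer, so one is at distance at least $1/4$ from $\mathbb Z$. Prescribe parities as above for the at most $7N+14$ other common types.

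If some rare type is occupied when these parities occur, a common type must be vacant, because the common vectors form a basis. Its total has moved by at least $1/4$. By (W), all rare types are vacant within time $2^{7.5N}$.

By (S1), the count of $R$ is odd between its last two arrivals. By (E1), all rare types are therefore vacant just before $t_0$. The unit arriving at $t_0$ is cleared in turn. We reach a *clean state*, in which all rare types are vacant, $w$ is integral and $w_R$ is even. From then on, $R$ stays vacant.

**Fourth step: the response to a rare arrival.** Say that the system is *at rest* if:

- **(R1)** $Kw$ is integral and, before $t_1$, every $w_{H_j}$ is an integer;
- **(R2)** no link has both types occupied;
- **(R3)** $T$ is vacant, or some link has both types vacant.

The clean state is at rest. At rest, both blocks are locked. Consider a nonzero change of $w$ supported on occupied types. By (1) and (R2), it changes $(b,z)$.

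It also changes $y$. Otherwise $\Delta w_{H_j}+\Delta w_{P_j}=\Delta z$ for all $j$. Then (R3) gives $\Delta z=0$, and (R2) gives $\Delta w=0$. By (F), both blocks would have to flash together, which (E4) excludes. So $w$ is constant at rest.

We now show that each rare arrival, up to the end of $I_1$, is followed by a return to rest before the next one. An arrival that preserves (R2) and (R3) needs no argument. Two cases remain.

*Case A: both types of link $j$ become occupied.* Either $H_j$ was vacant, or the new unit has type $P_j$ and the time precedes $t_1$. In both situations $w_{H_j}$ is an integer, so the pending $H_j$ unit has position zero.

By (E3) and (F), $(b,z)$ is fixed for time $2^{6.5N}$. During that time, $w$ can move only along $v=Ke_{H_j}+e_{P_j}$. The corresponding relation involves $H_j$, $P_j$, block 1 and spare types. Prescribe parities that make all these common types occupied at the current $w$. By (T1), $w$ must change by the time they occur, and this is a tick. By (W) with $a=6$, one of $H_j$ and $P_j$ becomes vacant within time $2^{6.5N}$.

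At that moment, $\Delta w_{H_j}=K\Delta w_{P_j}$ and $|\Delta w_{H_j}|\le1$. If $P_j$ is vacant, then $\Delta w_{P_j}$ is a nonzero multiple of $1/K$. Whichever type became vacant, we therefore have
$$\Delta w_{H_j}=\pm1,\qquad\Delta w_{P_j}=\pm1/K, \tag{B.3}$$
and $H_j$ is vacant. Thus (R1) and (R2) hold. So does (R3), since either $T$ is vacant or link $j$ was not empty before the arrival.

*Case B: $T$ and exactly one type in each link are occupied.* The time is at least $t_1$. Let $v$ be the indicator vector of the occupied rare types, and follow the process until one of them is vacant. Moves that fix $y$ are along $v$. On this line $\Delta b_j\in\{0,\Delta z\}$, so block 2 is locked exactly when $Lz$ is an integer. The corresponding relation involves the support of $v$, block 2 and spare types.

We claim that no move changes $y$. Suppose that the first such move occurs at $s$. Block 1 flashes at $s$ by (F). The move also changes $(b,z)$, because no link is doubly occupied. By (F) and (E4), block 2 must be unlocked just before $s$. Let $s'$ be the last time it became unlocked. It flashed at $s'$.

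Throughout $[s',s)$, block 2 totals that differ only in $\iota$ differ by the noninteger $Lz$. At most $4N$ of them are thus integers, and the other types in the block are occupied whatever their counts. Prescribing at most $4N+14$ parities completes the relation and forces a tick. By (W), $s-s'<2^{4.5N}$. This contradicts (E4) and proves the claim.

The motion is therefore along $v$. By (W) with $a=8$, a type in its support becomes vacant within time $2^{8.5N}$. The displacement is then a multiple of $v/K$ by an integer, and the system is at rest.

**Fifth step: a large collective movement.** Let tildes denote changes since the clean state. We claim that $|\tilde z|$ reaches $1/4$ during the responses to the arrivals in $I_1$. Suppose not. Then $T$ stays occupied throughout them.

No $P_j$ arrives in $I_1$, so each becomes vacant at most once. Hence there is a part in (S4) whose arrivals vacate no $P_j$. During the responses to that part, if $P_j$ is vacant, only Case B changes $w_{H_j}$, and it keeps $w_{H_j}-z$ constant. Each such $w_{H_j}$ thus varies by less than $1/2$.

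By (S4), there is a rest state at which all these totals, as they stood at the start of the part, are at distance at least $1/2$ from $n_{H_j}+2\mathbb Z$. Every such $H_j$ is then occupied. This contradicts (R3) and proves the claim.

Let $s$ be the first time at which $|\tilde z|\ge1/4$. Two totals in block 2 differ by $Lz$, so a move changes $z$ by at most $4/L$. Hence $|\tilde z|\le1/2$ up to time $s$.

By (E1) and (B.3), Case A changes the $P_j$ totals by at most $8^m/K=2^{-m}$ altogether. From $t_1$ until $P_j$ is vacant, we therefore have
$$\tilde w_{P_j}=\tilde z+\epsilon_j,\qquad\sum_j|\epsilon_j|\le2^{-m}.$$
Suppose that $P_j$ is vacant at some time in $[t_1,s]$. At the first such time, $|\tilde w_{P_j}|<1$. By (T2), $\tilde w_{P_j}$ is an integer with the parity of the number of $P_j$ arrivals since $t_0$. It is therefore zero, it stays zero up to $s$, and that number is even.

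By (S3), at least $m/4$ of the $P_j$ are thus still occupied at $s$. The vacant ones contribute zero, so $|\tilde F(s)|\ge m/16-1$. Either at the clean state or at $s$, $F$ is at distance at least $m/40$ from $F(0)$. This proves (B.1).

**Sixth step: conclusion.** Kolmogorov's inequality gives
$$\mathbb E(F(4h)-F(0))^2\ge c_0m^2/1600$$
from every balanced state. These bounds add over consecutive windows of length $4h$. Each window contains $4m/\mu$ arrivals on average.

Take $\lfloor n\mu/(4m)\rfloor$ windows. Their number of arrivals is independent of the sequence of types and moves, and differs from $n$ by $O(\sqrt n)$ in mean. Since the increments of $F$ are at most $2m$,
$$\mathbb E(F_n-F_0)^2\ge c_0m\mu n/6400-O(\sqrt n),$$
uniformly over initial states, for fixed $q$. This proves the first assertion.

Finally, each window contains a clean state with conditional probability at least $c_0$. In that state all totals are integers, so all pending positions are zero. With probability bounded below in terms of $q$, the next arrivals consist of one unit of each occupied type. Each resulting move assigns both units of that type, and nothing remains pending. The exponential tail follows. ∎
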